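# The length constrained K–drones rural postman problem has no constant-factor approximation under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP), drones based at one depot must cover a set of lines in the Euclidean plane at minimum total cost. A drone may start or stop servicing a line anywhere, but no route may be longer than a given limit $L$. Current methods digitize the lines and apply heuristics or branch and cut, with no worst-case guarantee on what they achieve in polynomial time.

We prove that, assuming the Exponential Time Hypothesis, no deterministic polynomial-time algorithm approximates the optimal cost, or the minimum number of drones, within a factor $(\log\log n)^{\beta}$. Here $n$ is the binary length of the instance and $\beta>0$ is an absolute constant. This holds even if there is only one required line, a simple rectilinear chain whose service cost is its length, and the fleet is large enough to make feasibility trivial. It applies to the continuous problem and to its digitization at the corners of the chain. The hard instances have very large coordinates, and the proof needs $L$ to be respected exactly.

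**Keywords:** Drones, Rural Postman Problem, length constraints, hardness of approximation, Exponential Time Hypothesis.

## 1 Introduction

In an arc routing problem, vehicles based at a depot must travel along prescribed lines as cheaply as possible. Drones can fly straight between any two points and can share a line by splitting it anywhere, but their batteries limit the length of each flight. These features define the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP), introduced in [6] and studied in [7, 8].

Our starting point is the work of Campbell, Corberán, Plana, Sanchis and Segura [8]. They replace each line by a polygonal chain, which gives a discrete problem called the LC K-RPP, and solve a sequence of such problems by branch and cut. Their facets describe the relaxation in which the length limit is dropped. This leaves a basic question unanswered: once the limit is enforced, can any efficient method guarantee solutions, or lower bounds, within a constant factor of the optimum?

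Results on neighbouring problems suggest that it could. Without the limit, the Rural Postman Problem can be approximated within a factor below $3/2$ [14]. In the Euclidean plane, the travelling salesman problem has a polynomial-time approximation scheme [3], and capacitated vehicle routing has a quasi-polynomial one [19]. Covering collinear segments by tours of limited length and minimum total length takes polynomial time [5] (see also [9]).

The closest routing results concern Distance Constrained Vehicle Routing, in which points must be visited by as few routes of bounded length as possible. Nagarajan and Ravi [17] give a logarithmic approximation in general metrics and a 2-approximation on trees. Friggstad and Swamy [11] obtain the ratio $O(\log L/\log\log L)$ for integer distances, and a constant ratio for the variant in which all routes have the same allowance for detours. In the Euclidean plane, the strongest earlier lower bound that we know is the factor 2 for the number of routes, which holds because deciding whether one route suffices is NP-hard.

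We answer the question negatively, assuming the Exponential Time Hypothesis (ETH). The ratio must grow at least as a power of $\log\log n$, and a single required line is enough.

The geometric mechanism is as follows. A drone that goes almost to distance $L/2$ has little range left for detours, and a sideways move of $\lambda$ over a forward distance $\tau\gg\lambda$ uses about $\lambda^2/(2\tau)$ of it. Thus the turning point of a drone determines how quickly it can switch between parallel "lanes". This lets us encode a covering problem on a tree. Because an algorithm is free to choose its turning points, we repeat the encoding at many scales, so that every small fleet fails at one of them.

The tree problem is close to the offline weighted $k$-server problem [4, 12]. For that problem, Gupta, Kumar and Panigrahi [12] prove Unique Games hardness when the number of servers may grow by a factor below 2. They also obtain large integrality gaps from nested subsets with geometrically decreasing numbers of servers, a pattern that our tree shares. We need computational hardness for arbitrarily large factors, and we obtain it from a new game (Theorem 6). We also borrow the measurement of detours by excess or regret [11, 17], decoding in the style of hypergraph vertex cover reductions [10], and the square-root balancing used in quasi-polynomial lower bounds [1, 15].

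Section 2 states the main result. Section 3 proves that the tree problem is hard, Section 4 embeds it in the plane, and Section 5 combines the two reductions. Section 6 discusses limitations. Two combinatorial proofs are given in the Appendix.

## 2 The LC K-DRPP and the main result

We only need instances in which the depot is the origin, the lines are polygonal chains with integer corners, and the service cost of each line is its length. A *route* is then a closed rectifiable curve through the depot of length at most $L$. A *solution* is a family of at most $K$ routes whose union contains the lines, and its *cost* is its total length.

In the LC K-RPP obtained by digitizing at the corners, each segment of a chain must be traversed entirely by one drone. Every solution of this discrete problem is a solution of the continuous one. In both problems, $n$ is the number of bits needed to write the coordinates, $L$ and $K$.

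An algorithm *approximates* a quantity within $\alpha$ if it returns a number between that quantity and $\alpha$ times it. We use ETH in the following form [13]: no deterministic algorithm decides 3SAT in time $2^{o(N)}$, where the size $N$ is the number of variables plus the number of clauses.

**Theorem 1** *There is an absolute constant $\beta>0$ with the following property. Assume ETH and let $0<\varepsilon<1$. No deterministic algorithm with running time $n^{O((\log n)^{1-\varepsilon})}$ approximates the optimal cost of the LC K-DRPP within $(\log\log n)^{\beta}$ for all large $n$. This holds even for instances in which*

1. *there is one required line, a simple chain of horizontal and vertical segments starting at the depot, with service cost equal to its length, and*
2. *each segment can be serviced by a single drone, and $K$ is at least the number of segments.*

*The same holds for the minimum number of routes, and for the LC K-RPP obtained by digitizing at the corners.*

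**Note 1** A lower bound that is within a factor $\alpha$ of the optimum becomes an $\alpha$-approximation when multiplied by $\alpha$. Hence, under ETH, no relaxation of the LC K-RPP that is solvable in polynomial time has a bounded ratio to the optimum. This covers the linear relaxation in [8] strengthened by any valid inequalities over which one can optimize in polynomial time.

## 3 Study of the tree covering problem

An instance of the *tree covering problem* consists of:

- a finite set $V$ of *lanes*;
- a rooted tree $T$, with the root at level $0$ and all leaves at level $D\ge1$;
- a set $V_u\subseteq V$ of *demanded* lanes for each leaf $u$; and
- positive integer *capacities* $k_0,\dots,k_D$, all multiples of $k_D$, with $k_d\ge 2k_{d+1}$ for $d<D$.

A *$c$-cover* assigns to each node $u$ at level $d$ a set $S_u\subseteq V$ with $|S_u|\le ck_d$. Every lane demanded at a leaf must belong to the set of that leaf or of one of its ancestors.

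In this section $c\ge2$ is an integer. The symbol $\Gamma$ denotes a quantity bounded by $2^{c^{O(1)}}$, with an absolute implied constant, and its value may change between occurrences.

**Theorem 2** *From $c$ and a 3SAT formula of size $N$, one can construct in time $\exp(N^{1/2+o(1)}\Gamma)$ a tree covering instance with*
$$k_0\le N^{1+o(1)}\Gamma,\qquad k_0/k_D\le N^{1/2+o(1)}\Gamma .$$
*If the formula is satisfiable, the instance has a 1-cover. Otherwise it has no $c$-cover.*

The rest of this section proves Theorem 2.

### 3.1 Two known results

A *label cover* instance is a bipartite graph $(A,B,E)$ with an alphabet $\Sigma$ and a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge $(a,b)$. A labelling $\sigma:A\cup B\to\Sigma$ satisfies this edge if $\pi_{ab}(\sigma(a))=\sigma(b)$.

**Theorem 3** (Moshkovitz and Raz [16]; see [15, Theorem 10]) *For every $\eta>0$, possibly depending on $N$, a 3SAT formula of size $N$ reduces to a biregular label cover instance with $|A|,|B|,|E|\le N^{1+o(1)}\mathrm{poly}(1/\eta)$ and $\log|\Sigma|\le\mathrm{poly}(1/\eta)$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\eta$ of them. The time is polynomial in $N$, $1/\eta$ and $|\Sigma|$.*

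The second result is the construction of almost independent bits, read in blocks of $\log_2 z$ bits. Families of functions may contain repetitions.

**Theorem 4** (Naor and Naor [18]; Alon et al. [2]) *Let $Y$ be a finite set, $z$ a power of two, $t\ge1$ and $\xi>0$. There is a family of functions $Y\to\{0,\dots,z-1\}$, of size polynomial in $z^t$, $\log|Y|$ and $1/\xi$, such that the fraction taking any prescribed values at any $t'\le t$ distinct points is within $\xi$ of $z^{-t'}$. It can be constructed in time polynomial in $|Y|$ and its size.*

### 3.2 Lanes, gadgets and offers

Put $r=16c$ and $h=2r^3$. Let $q$ and $m$ be the least powers of two with $q\ge128c$ and $m\ge4r^4$. Define
$$D=rm^2+1,\qquad \Lambda=hq^h,\qquad \eta=\frac1{4h\Lambda^2}.$$
Apply Theorem 3 with this $\eta$. By duplicating labels we may assume that $|\Sigma|\ge2\Lambda$.

Let $g=\lceil\sqrt{|A|}\rceil$ and $g_d=2^{D+1-d}g$ for $1\le d\le D$. Keeping these numbers fixed, replace the label cover instance by $2^{D+2}q(h+1)$ disjoint copies of itself. The conclusions about labellings in Theorem 3 still hold, and now
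$$|A|\ge 4q(h+1)\,g_1. \tag{1}$$

Theorem 4 supplies two families, each of size at most $\Gamma$:

- $\Psi$ consists of functions $\Sigma\to\{0,\dots,q-1\}$, with $t=2h$ and $\xi=q^{-2h}/8$. In particular, at most a fraction $2/q$ of them vanish at any given label.
- $\Phi$ consists of functions $\Sigma^{h+1}\to\{0,\dots,m-1\}$, with $t=2$ and $\xi=m^{-2}$. In particular, at most a fraction $2/m$ of them take equal values at two given distinct points.

Set
$$\rho_d=(2m|\Phi|)^{D+1-d}\quad(1\le d\le D+1),\qquad s_d=4|\Phi|\rho_{d+1}\quad(1\le d\le D).$$
These numbers are at most $\Gamma$. A *type* is a pair $(a,\psi)\in A\times\Psi$. The set $V$ contains $2\rho_1$ lanes of each type.

A *gadget* consists of a vertex $b\in B$ and distinct neighbours $a_0,\dots,a_h$ of $b$. Its types are the pairs $(a_i,\psi)$, and its lanes are the lanes of those types. Two gadgets are *disjoint* if they share no vertex of $A$, and hence no lane. The set of *local labellings* of a gadget is
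$$\Omega=\{\omega\in\Sigma^{h+1}:\ \pi_{a_0b}(\omega_0)=\dots=\pi_{a_hb}(\omega_h)\}.$$
The *initial set* of the type $(a_i,\psi)$, and of each of its lanes, is $\{\omega\in\Omega:\psi(\omega_i)\ne0\}$. It lists the local labellings under which the root of the intended cover will miss these lanes.

A subset of $\Omega$ is *admissible* if it equals $t\cap\varphi^{-1}(Z)$ for an initial set $t$, a function $\varphi\in\Phi$ and a set $Z\subseteq\{0,\dots,m-1\}$. There are at most $\Gamma$ admissible sets, and $\emptyset$ is one of them.

A *$d$-offer* for the gadget assigns an admissible set $O(v)$ to each of its lanes $v$, subject to
$$|\{v:\omega\in O(v)\}|\le s_d\qquad\text{for all }\omega\in\Omega. \tag{2}$$
In the intended cover, a node making this offer takes lane $v$ when the true local labelling belongs to $O(v)$.

### 3.3 The tree

A node at level 1 is a collection of at most $g_1$ pairwise disjoint gadgets, with a 1-offer for each. For $2\le d\le D$, a child at level $d$ keeps at most $g_d$ of its parent's gadgets and specifies a $d$-offer for each. The tree contains one child for every such choice.

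A leaf demands each lane $v$ of its gadgets whose initial set is contained in the union of the $D$ sets $O(v)$ offered along the path from the root.

Put $k_d=g_ds_d$ for $d\ge1$, and let $k_0$ be the least multiple of $k_D$ that is at least $2|V|/q$. Since $s_1\le\rho_1$, inequality (1) gives $k_1\le|V|/q$. Therefore
$$2k_1\le k_0\le4|V|/q. \tag{3}$$
Also $k_d/k_{d+1}=4m|\Phi|$ for $1\le d<D$, so the capacities have the required form.

We have $k_0\le|V|\le g^2\Gamma$, $k_D\ge g$ and $g\le N^{1/2+o(1)}\Gamma$. This gives the bounds on the capacities in Theorem 2. There are at most $|E|^{h+1}$ gadgets, each with at most $\exp(\Gamma)$ offers and local labellings. Hence the tree and its demands can be listed in time $\exp(N^{1/2+o(1)}\Gamma)$.

### 3.4 Covers of the tree

Fix $S\subseteq V$. A gadget is *rich* with respect to $S$ if, for every $F\subseteq\Omega$ with $|F|\le h$, it has a type with at least $\rho_1$ lanes outside $S$ and with initial set disjoint from $F$.

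**Theorem 5** *If the formula is unsatisfiable and $|S|\le ck_0$, there are $g_1$ pairwise disjoint gadgets that are rich with respect to $S$.*

**Proof:** See the Appendix. ♦

Consider the following game on one gadget. At the start, the lanes outside $S$ are *free*, and the *pending set* of each lane is its initial set. In round $d=1,\dots,D$, we announce a $d$-offer $O$, and $O(v)$ is removed from the pending set of each lane $v$. An opponent then selects at most $2cs_d$ lanes, which cease to be free. We win if, after round $D$, some free lane has an empty pending set.

**Theorem 6** *We have a winning strategy on every rich gadget.*

**Proof:** See the Appendix. ♦

**Proof of Theorem 2:** Suppose first that a labelling $\sigma$ satisfies all edges. Give the root all lanes of types $(a,\psi)$ with $\psi(\sigma(a))=0$. There are at most $2|V|/q\le k_0$ of them.

On each gadget, $\sigma$ induces a local labelling $\omega$. Give a node at level $d\ge1$ the lanes $v$ of its gadgets with $\omega\in O(v)$. By (2), there are at most $g_ds_d=k_d$ of them. Now let $v$ be demanded at a leaf. If $\omega$ is outside its initial set, the root has $v$. Otherwise $\omega$ belongs to a set offered to $v$ on the path, and the corresponding node has $v$. This is a 1-cover.

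Suppose next that the formula is unsatisfiable and that a $c$-cover exists. Let $S$ be its set at the root, and take the $g_1$ gadgets of Theorem 5. We descend the tree while playing the strategy of Theorem 6 on each gadget.

In round $d$, the offers for the $g_d$ current gadgets determine a child $u$ of the current node. Since $|S_u|\le cg_ds_d$ and the gadgets are disjoint, at least $g_d/2$ of them have at most $2cs_d$ lanes in $S_u$. On those gadgets, $S_u$ defines a legal move of the opponent. We keep exactly $g_d/2$ of them and continue.

At the leaf, at least one gadget has completed its game. It has a lane with empty pending set, which is therefore demanded, and which belongs to no set $S_u$ on the path. This contradicts the definition of a cover. ♦

## 4 From tree covers to drone routes

**Theorem 7** *From a tree covering instance and an integer $C\ge1$, one can construct an integer $K^*$ and an LC K-DRPP instance with $K\ge K^*$ that satisfies conditions 1 and 2 of Theorem 1 and has the following properties.*

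*(a) If there is a 1-cover, there is a solution with at most $K^*$ routes in which each segment is traversed entirely by one drone.*

*(b) If some family of routes, of any size, covers the line at cost at most $CK^*L$, there is a $64C$-cover.*

*The construction takes time $\mathrm{poly}(|V|,|T|)\,(Ck_0)^{O(k_0/k_D)}$.*

We prove this theorem in the next three subsections.

### 4.1 The instance

Write $k=k_D$ and
$$M_d=(k_d+\dots+k_D)/k,\qquad M_{D+1}=0,\qquad M=M_0.$$
Since $k_d\ge2k_{d+1}$, downward induction gives
$$(M_d+1)k\le2k_d\qquad(0\le d\le D). \tag{4}$$
Number the lanes $1,\dots,|V|$ and define
$$K^*=3Mk,\quad Q=16CMk,\quad W=|V|+2,\quad P=8W^2MQ|T|,\quad R=8P|T|,$$
$$\delta_i=R^{(8Q+1)^i}\quad(1\le i\le2M+1),\qquad H=2\delta_{2M+1},\qquad L=2H.$$
The *margin* of a point $(x,y)$ is $H-x$.

The instance has $M$ *zones*, numbered $j=M+1,\dots,2M$. Each zone contains $Q$ *copies* of the tree. For copy $i\in\{1,\dots,Q\}$ of zone $j$, put
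$$\delta=\delta_j,\qquad \lambda=\delta^{2Q+2i},\qquad \Delta_d=\delta_{j-M_d+1},\qquad \tau_d=\frac{P\lambda^2}{\Delta_d}\quad(0\le d\le D).$$
We have $R\le\Delta_0$, $\Delta_{d+1}\ge R\Delta_d$ and $\Delta_D=\delta$. Hence the $\tau_d$ are integer multiples of 8, and
$$\lambda\le P\lambda^2/\delta=\tau_D\le\tau_0\le\lambda^2,\qquad \tau_{d+1}\le\tau_d/R. \tag{5}$$

In this copy, lane $v$ is placed at height $y=v\lambda$. Each node at level $d$ receives an interval of the $x$-axis of length $\tau_d$, its *slot*. The slot of the root is $[H-2\tau_0,H-\tau_0]$. Each node also has a *span*, an interval that begins one quarter of the way into its slot:

- For an internal node, the span consists of the slots of its children, placed consecutively. Its length is at most $|T|\tau_{d+1}\le\tau_d/2$.
- For a leaf, the span has length $\tau_D/2$.

Thus each span lies in the middle half of its slot.

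The *window* of the copy is the interval of margins $(\lambda^2/\delta,\,2\lambda^2]$. By (5), it contains the margins of all points in the slots of the copy. Successive copies have values of $\lambda^2$ in ratio $\delta^4$, so their windows are disjoint. All windows of zone $j$ lie in
$$(\delta_j^{4Q+3},\,2\delta_j^{8Q}]\subseteq(\delta_j,\delta_{j+1}]. \tag{6}$$
Consequently, different copies do not overlap, and all of them lie in $x\ge H/2$.

For each leaf $u$ of each copy, with span $[x_1,x_2]$, and each $v\in V_u$, we call $[x_1,x_2]\times\{v\lambda\}$ a *demand segment*.

We now join all demand segments into one line. The line starts at the depot and follows the $x$-axis to the right. On reaching the span $[x_1,x_2]$ of a leaf, list the heights of its demand segments in increasing order. If their number is even, append the height $(W-1)\lambda$. The line climbs through these heights, crossing the span once at each of them, alternately rightwards and leftwards. The number of crossings is odd, so the last one ends at $x=x_2$. The line then passes through $(x_2,W\lambda)$, $(x_2+1,W\lambda)$ and $(x_2+1,0)$, all within the slot, and continues along the axis. It stops after the last leaf.

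This is a simple rectilinear chain with $O(MQ|T|W)$ integer corners. Each coordinate has $O((8Q+1)^{2M+1}\log R)$ bits. Since $M\le2k_0/k_D$ and $Q\le32Ck_0$ by (4), the time bound of Theorem 7 follows. Take $K$ to be $K^*$ plus the number of segments.

### 4.2 Routes obtained from a cover

All routes in this subsection advance without moving left and then return along the axis. If such a route turns back at margin $e$, it is feasible whenever its outward length exceeds its horizontal advance by at most $2e$.

We first use one drone per zone for the segments that are not demand segments. The drone of zone $j$ follows the axis from the depot. At each leaf of its zone it passes through
$$(x_1,0),\ (x_1,(W-1)\lambda),\ (x_2,(W-1)\lambda),\ (x_2,0),\ (x_2,W\lambda),\ (x_2+1,W\lambda),\ (x_2+1,0).$$
Its total vertical travel is at most $4WQ|T|\delta_j^{4Q}\le\delta_j^{4Q+1}$, so it is feasible by (6). Each segment that is not a demand segment is traversed entirely by one of these $M$ drones.

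The same estimate shows that any single demand segment can be serviced by its own drone. This proves condition 2 of Theorem 1.

Now suppose that $(S_u)$ is a 1-cover. Take $k$ drones of each *class* $i=1,\dots,2M$. In zone $j$, assign to level $d$ the classes
$$j-M_d+1,\ \dots,\ j-M_{d+1}.$$
These ranges are disjoint for different levels, and the range of level $d$ contains exactly $k_d$ drones.

In each copy of the zone, and for each node $u$ at level $d$, assign the lanes of $S_u$ to distinct drones of that level. A drone with an assigned lane leaves the axis at the start of the slot and flies straight to the lane during the first quarter. It follows the lane during the middle half, and flies straight back to the axis during the last quarter. Elsewhere it follows the axis, and it turns back after its last excursion. Since $(S_u)$ is a cover, every demand segment is traversed entirely by some drone.

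By the inequality $\sqrt{a^2+b^2}-a\le b^2/(2a)$, one excursion of a drone of class $i$ adds at most
$$2\cdot\frac{(W\lambda)^2}{2(\tau_d/4)}=\frac{4W^2\Delta_d}{P}\le\frac{4W^2\delta_i}{P}$$
to its length. The drone makes at most $MQ|T|$ excursions, which together add at most $\delta_i/2$. It works only in zones $j\ge i$, so by (6) it turns back at a margin greater than $\delta_i$. Its route is therefore feasible.

We have used at most $2Mk+M\le K^*$ drones, which proves (a). Assigning each segment to a drone that traverses it, and straightening the flights between assigned segments, also gives a solution of the LC K-RPP.

### 4.3 A cover obtained from routes

Consider a family of routes that covers the line at cost at most $CK^*L$. Discard those that meet no demand segment. Every remaining route reaches $x\ge H/2$ and so has length at least $L/2$. Thus at most $2CK^*$ routes remain.

Split each route at a rightmost point into two *legs*, both oriented from the depot to that point. There are at most $4CK^*<Q$ legs. The *margin* $e$ of a leg is the margin of its final point, so $0\le e\le\delta_{2M+1}$. Its *index* is the least $i\ge1$ with $e\le\delta_i$.

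Define the *excess* of an oriented arc as its length minus its signed horizontal advance. Excess is nonnegative and additive. Both legs of a route have length at least $H-e$, so each has length at most $H+e$ and excess at most $2e$. Therefore, for any two points $p,p'$ on a leg,
$$\text{length of the subarc between }p\text{ and }p'\ \le\ |x(p)-x(p')|+2e. \tag{7}$$

**Choice of a zone.** We use the covering argument behind the one-sided maximal inequality. Call zone $j$ *crowded* if there is an interval $I$ of indices, with right endpoint $j+1$, such that more than $16Ck|I|$ legs have their index in $I$.

Select such an interval for the largest crowded zone. Then select one for the largest crowded $j$ such that $j+1$ lies to the left of the last selected interval, and continue. The selected intervals are disjoint and contain $j+1$ for every crowded $j$. If all $M$ zones were crowded, there would be more than $16CkM=Q$ legs. Hence we may fix a zone $j$ that is not crowded.

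**Choice of a copy.** This zone has $Q$ disjoint windows, and there are fewer than $Q$ legs. Fix a copy whose window contains the margin of no leg. From now on, consider only the legs that meet a demand segment of this copy. Their margins are at most $2\lambda^2$ and lie outside the window, so they satisfy
$$e\le\lambda^2/\delta. \tag{8}$$
In particular, their indices are at most $j+1$.

The *level* of such a leg is the least $d<D$ for which its index is at most $j-M_{d+1}$. If there is no such $d$, its level is $D$. For $d\ge1$, legs of level $d$ have indices in $[j-M_d+1,\,j+1]$. Since the zone is not crowded, (4) gives
$$\#\{\text{legs of level }d\}\le16Ck(M_d+1)\le32Ck_d. \tag{9}$$
The bound $32Ck_d$ also holds for $d=0$, because the total number of legs is less than $Q\le32Ck_0$.

**Internal nodes.** Let $u$ be a node at level $d<D$. We claim that a leg of level $d$ meets at most one lane above the span of $u$. Such a leg has
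$$e\le\delta_{j-M_{d+1}}\le\Delta_{d+1}/R.$$
Suppose that it met two different lanes there, at points with horizontal distance $w\le|T|\tau_{d+1}$. Their vertical distance is at least $\lambda$, and $\lambda\le|T|\tau_{d+1}$ by (5). Then (7) gives
$$2e\ \ge\ \sqrt{w^2+\lambda^2}-w\ =\ \frac{\lambda^2}{\sqrt{w^2+\lambda^2}+w}\ \ge\ \frac{\lambda^2}{3|T|\tau_{d+1}}\ =\ \frac{\Delta_{d+1}}{3P|T|}.$$
This contradicts $2e\le2\Delta_{d+1}/R=\Delta_{d+1}/(4P|T|)$, and the claim follows.

Let $S_u$ be the set of lanes met by legs of level $d$ above the span of $u$. By the claim and (9), $|S_u|\le32Ck_d$.

**Leaves.** For a leaf $u$, let $S_u$ consist of the lanes in $V_u$ that belong to the set of no proper ancestor. The span of $u$ lies in the span of each ancestor, so no leg of level less than $D$ meets the corresponding demand segments. These $|S_u|$ disjoint segments, each of length $\tau_D/2$, are therefore covered by legs of level $D$.

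Apply (7) to the first and last points of such a leg in the vertical strip over the span of $u$. By (5) and (8), its length within the strip is at most
$$\tau_D/2+2\lambda^2/\delta\le\tau_D.$$
However the segments are split among the drones, (9) now gives $|S_u|\,\tau_D/2\le32Ck_D\tau_D$. Thus $|S_u|\le64Ck_D$.

The sets $S_u$ form a $64C$-cover. This proves (b) and completes the proof of Theorem 7. ♦

## 5 The complete reduction

**Proof of Theorem 1:** Let $\kappa\ge1$ be an absolute constant such that Theorem 2 holds with $\Gamma=2^{c^\kappa}$, and put $\beta=1/(4\kappa)$. Given a formula of size $N$, take
$$C=\big\lceil(\log N)^{1/(2\kappa)}\big\rceil,\qquad c=64C.$$
Then $\Gamma=2^{O(\sqrt{\log N})}=N^{o(1)}$.

Apply Theorem 2 and then Theorem 7. Since $Ck_0\le N^{1+o(1)}$ and $k_0/k_D\le N^{1/2+o(1)}$, the construction time and the length $n$ of the drone instance are at most
$$2^{N^{1/2+o(1)}}.$$

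If the formula is satisfiable, the continuous and digitized problems both have a solution with at most $K^*$ routes, and hence with cost at most $K^*L$. If it is unsatisfiable, there is no $64C$-cover. Every solution of either problem then costs more than $CK^*L$, and so uses more than $CK^*$ routes.

As $N$ grows, $n$ tends to infinity and eventually $\log\log n\le\log N$. Thus $(\log\log n)^\beta\le\sqrt C<C$ for large $N$. An algorithm as in the statement would distinguish the two cases, and would decide the formula in time
$$2^{N^{1/2+o(1)}}+2^{O((\log n)^{2-\varepsilon})}\le2^{N^{1-\varepsilon/2+o(1)}}=2^{o(N)}.$$
This contradicts ETH. ♦

## 6 Conclusions

Under ETH, a strict range limit rules out polynomial-time constant-factor guarantees for drone arc routing in the Euclidean plane. This is already true for one simple polygonal line and a fleet of unrestricted size. In the satisfiable case our routes need only the corners of the line, while the bound in the unsatisfiable case allows arbitrary splitting. The gap therefore survives any choice of additional intermediate points.

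The hard instances have very large coordinates and come extremely close, in relative terms, to distance $L/2$ from the depot. The theorem makes no claim about instances with a fixed relative reserve of range, or about algorithms allowed to exceed $L$. It is consistent with the good computational results reported in [8].

Three questions remain open. First, we have not proved a matching upper bound. Second, we do not know whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$: our tree is exponential in $k_D$ and the coordinate lengths are exponential in $k_0/k_D$, so the reduction is subexponential rather than polynomial. Third, the argument at the leaves uses the positive length of parallel required segments, so it does not settle the Euclidean problem in which only points must be visited.

## A Appendix: Proofs of Theorems 5 and 6

We use the notation of Section 3.

**Theorem 5** *If the formula is unsatisfiable and $|S|\le ck_0$, there are $g_1$ pairwise disjoint gadgets that are rich with respect to $S$.*

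**Proof:** Call a type *lost* if more than half of its $2\rho_1$ lanes belong to $S$. Call $a\in A$ *good* if at most a quarter of its types are lost. A vertex that is not good has more than one eighth of its lanes in $S$. By (3), the fraction of such vertices is at most $8|S|/|V|\le32c/q\le1/4$.

*A short list for each good vertex.* Fix a good vertex $a$. Call a set $F\subseteq\Sigma$ of size $h$ *blocked* if $(a,\psi)$ is lost for every $\psi$ that vanishes on $F$.

Suppose there were $s=q^h$ pairwise disjoint blocked sets. By the choice of $\Psi$ and the Bonferroni inequality, the fraction of functions vanishing on at least one of them would be at least
$$s\Big(\frac1s-\frac1{8s^2}\Big)-\binom s2\Big(\frac1{s^2}+\frac1{8s^2}\Big)\ \ge\ 1-\frac18-\frac9{16}\ >\ \frac14 .$$
This is impossible because $a$ is good.

Let $J_a$ be the union of a maximal family of disjoint blocked sets, or an arbitrary single label if there are none. Then $1\le|J_a|\le\Lambda$, and every blocked set meets $J_a$. Since $|\Sigma|\ge\Lambda+h$, any set of at most $h$ labels outside $J_a$ extends to a set of exactly $h$ labels outside $J_a$, which is not blocked. Hence:

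$(*)$ *For every $F\subseteq\Sigma\setminus J_a$ with $|F|\le h$, some $\psi$ vanishes on $F$ and has $(a,\psi)$ not lost.*

*Finding one gadget.* Let $A'$ be any set of at least $|A|/2$ good vertices. We claim that some $b\in B$ has neighbours $a_0,\dots,a_h\in A'$ for which the sets $\pi_{a_ib}(J_{a_i})$ are pairwise disjoint.

Suppose not. For each $b$ with a neighbour in $A'$, take a maximal family of such neighbours with pairwise disjoint projected lists, and let $J_b$ be the union of these projected lists. Then $|J_b|\le h\Lambda$, and $J_b$ meets $\pi_{ab}(J_a)$ for every neighbour $a\in A'$.

Label these vertices $b$ and the vertices of $A'$ independently and uniformly from their lists, and label the other vertices arbitrarily. Each edge incident with $A'$ is satisfied with probability at least $1/(h\Lambda^2)$. By regularity, these edges form at least half of $E$. Some labelling therefore satisfies a fraction at least $1/(2h\Lambda^2)>\eta$ of the edges. This contradiction proves the claim.

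*This gadget is rich.* Let $F\subseteq\Omega$ with $|F|\le h$. All coordinates of a local labelling $\omega$ have the same projection, so $\omega_i\in J_{a_i}$ for at most one $i$. There are $h+1$ coordinates, so for some $i$ the set $\{\omega_i:\omega\in F\}$ avoids $J_{a_i}$. By $(*)$, some type $(a_i,\psi)$ that is not lost has $\psi(\omega_i)=0$ for all $\omega\in F$. Its initial set avoids $F$, and at least $\rho_1$ of its lanes lie outside $S$.

Finally, choose gadgets one at a time, with $A'$ the set of good vertices not yet used. By (1), $g_1$ gadgets use at most $|A|/4$ vertices. Hence $|A'|\ge|A|/2$ throughout, and we obtain $g_1$ disjoint rich gadgets. ♦

**Theorem 6** *We have a winning strategy on every rich gadget.*

**Proof:** Call $t\subseteq\Omega$ *abundant* after $d$ rounds if at least $\rho_{d+1}$ free lanes have their pending set contained in $t$.

In round $d$ the opponent selects at most $2cs_d=\tfrac r2|\Phi|\rho_{d+1}$ lanes, and
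$$\rho_d-\tfrac r2|\Phi|\rho_{d+1}=\big(2m-\tfrac r2\big)|\Phi|\rho_{d+1}\ge\rho_{d+1}.$$
Pending sets never grow, so an abundant set stays abundant. Since $\rho_{D+1}=1$, it suffices to make $\emptyset$ abundant within $D$ rounds and then make empty offers.

*The basic move.* Suppose that before round $d$ we have a list of at most $m|\Phi|$ pairs $(t_\nu,I_\nu)$ such that each $t_\nu$ is abundant, each $I_\nu$ is admissible, and every $\omega\in\Omega$ belongs to $I_\nu$ for at most $2|\Phi|$ indices $\nu$.

For each pair, choose a bundle of $2\rho_{d+1}$ free lanes with pending sets contained in $t_\nu$. The bundles can be chosen disjoint, because each pair has at least $\rho_d=m|\Phi|\cdot2\rho_{d+1}$ candidate lanes. Offer $I_\nu$ to the lanes of bundle $\nu$, and $\emptyset$ to all other lanes. Each $\omega$ is offered to at most $4|\Phi|\rho_{d+1}=s_d$ lanes, so (2) holds.

Say that a pair *succeeds* if $t_\nu\setminus I_\nu$ is abundant after the round. It can fail only if the opponent selects more than $\rho_{d+1}$ lanes of its bundle. Therefore
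$$\text{at most } r|\Phi|/2 \text{ pairs fail.} \tag{10}$$

*Shrinking one initial set.* Let $t$ be an abundant initial set. We show that in at most $m^2$ rounds we can obtain sets $Z_\varphi\subseteq\{0,\dots,m-1\}$, for $\varphi\in\Phi$, such that
$$t\cap\varphi^{-1}(Z_\varphi)\text{ is abundant for every }\varphi,\qquad \sum_{\varphi\in\Phi}|Z_\varphi|\le r|\Phi|. \tag{11}$$

Start with $Z_\varphi=\{0,\dots,m-1\}$ for all $\varphi$. While the sum exceeds $r|\Phi|$, make the basic move with the pairs
$$\big(t\cap\varphi^{-1}(Z_\varphi),\ t\cap\varphi^{-1}(\{z\})\big),\qquad \varphi\in\Phi,\ z\in Z_\varphi .$$
There are at most $m|\Phi|$ pairs, and each $\omega$ lies in at most $|\Phi|$ of their second sets, so the move is allowed. By (10), more than $|\Phi|$ pairs succeed. They involve at least $|\Phi|/m$ functions $\varphi$. For each of these functions, delete from $Z_\varphi$ one value $z$ whose pair succeeded.

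The first condition of (11) is preserved. The sum starts at $m|\Phi|$ and drops by at least $|\Phi|/m$ in every round, so $m^2$ rounds suffice.

*Few labellings survive often.* Given (11), call $\omega\in\Omega$ *heavy* if $\varphi(\omega)\in Z_\varphi$ for more than $|\Phi|/r$ functions $\varphi$. A count as in the Johnson bound for codes shows that there are fewer than $f=2r^2$ heavy labellings.

Indeed, suppose that $f$ of them are given. For each $\varphi$, the size of $Z_\varphi$ is at least the number of these labellings mapped into it, minus the number of pairs among them on which $\varphi$ takes equal values. Averaging over $\Phi$ and using $m\ge f^2$ gives
$$\frac1{|\Phi|}\sum_\varphi|Z_\varphi|\ >\ \frac fr-\binom f2\frac2m\ \ge\ 2r-1\ \ge\ r,$$
which contradicts (11).

*The strategy.* We shrink $r$ initial sets $t_1,\dots,t_r$ in succession. Write $Z_{i,\varphi}$ for the sets obtained from $t_i$, and $F_i$ for the corresponding set of heavy labellings. We choose $t_i$ disjoint from $F_1\cup\dots\cup F_{i-1}$. This union has at most $2r^3=h$ elements, so richness provides such a $t_i$ that was abundant at the start of the game. It is still abundant when needed. These $r$ stages take at most $rm^2=D-1$ rounds.

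All the sets
$$U_{i,\varphi}=t_i\cap\varphi^{-1}(Z_{i,\varphi}),\qquad 1\le i\le r,\ \varphi\in\Phi,$$
are now abundant and admissible. Fix $\omega\in\Omega$. By the choice of the $t_i$, at most one index $i$ has $\omega\in t_i\cap F_i$, and that index contributes at most $|\Phi|$ sets containing $\omega$. Every other index contributes at most $|\Phi|/r$ such sets. Thus $\omega$ lies in at most $2|\Phi|$ of the sets $U_{i,\varphi}$.

We may therefore make the basic move with the $r|\Phi|\le m|\Phi|$ pairs $(U_{i,\varphi},U_{i,\varphi})$. By (10), at least one pair succeeds. Then $\emptyset$ is abundant, and we win. ♦
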